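# Sharp thresholds for stability and for the optimality equation in continuous-time Markov control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the stability condition used by Prieto-Rumeau and Hernández-Lerma to derive the discounted optimality equation. It says that the controller cannot leave a neighborhood of the initial state arbitrarily fast. Our model is a Brownian motion on the $d$-dimensional torus, $d\ge3$, with a controlled drift dominated by a function $g\in L^p$. There are countably many actions, one of them with zero drift, and strategies have finite energy. We prove that stability holds at every state if $p\ge d-1$, although such drifts may be supercritical. We also prove that, for bounded rewards, the optimality equation holds almost everywhere if $p\ge2$. Both exponents are sharp, even with two actions. For $p<2$, switching between Brownian motion and a generic gradient diffusion makes the optimal reward constant for every continuous reward depending only on the state. The optimality equation then fails wherever the reward is not maximal.

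## 1 Introduction

This paper deals with the hypothesis that excludes instantaneous motion in a continuous-time Markov control process. The optimality equation is an infinitesimal statement, and its derivation requires that the controller need some time to move the state. Doshi [6] assumed that, uniformly in the strategy, the state remains near its initial position for a short time with probability close to one. Prieto-Rumeau and Hernández-Lerma [14] showed that a positive probability suffices. They verified this for diffusions with locally bounded coefficients and for Markov chains with stable rates.

Two questions remain. How rough can the dynamics be before stability is lost? And can stability be dispensed with, for instance when there are only two actions and each generates a well-behaved diffusion?

We answer both for a Brownian motion in dimension $d\ge3$ whose controlled drift is bounded pointwise by a function $g\in L^p$. For the model of Section 2, with finite-energy strategies, the answers are as follows.

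| | Always holds if | Can fail, with two actions, if |
|---|---|---|
| Stability at every state | $p\ge d-1$ | $p<d-1$ |
| Optimality equation, almost everywhere | $p\ge2$ | $p<2$ |

The main positive result is stability at the endpoint $p=d-1$. Lower bounds on exit times are known for $g\in L^d$ (Krylov [10]) and under smallness conditions in Morrey spaces [11]. The Harnack inequality for drifts in $L^d$ is due to Safonov [16]. These hypotheses are invariant under diffusive scaling, as is the form-boundedness condition discussed in [5]. In contrast, the $L^{d-1}$ norm of a drift may blow up under magnification. Supercritical estimates are available for divergence-free drifts (see [1] and its references), but a controller need not keep the drift divergence-free. We know of no earlier exit-time bound for arbitrary drifts in $L^p$ with $p<d$.

The main negative result concerns two actions, with generators $\Delta$ and $e^{-U}\operatorname{div}(e^U\nabla)$. The potential $U$ is Hölder continuous and as small as we like. Every hypothesis of [14, Theorem 4.5] other than stability holds, and yet the optimality equation is false.

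Several of our tools come from elsewhere. Working on well-chosen spheres is a classical device, used recently in [1, 3]. Estimating averages of the logarithm of a supersolution goes back to Nash [13]. The energy estimate for drifts in $L^2$ is familiar from linear equations [4]. Vector fields concentrated on thin tubes appear in [12], and the rapid capture of Brownian motion by many small obstacles appears in [15]. What we add for the endpoint is an iteration over scales, centered at a minimum point on a good sphere.

The remaining sections are arranged as follows. Section 2 describes the model. Sections 3 and 4 state the positive results, and Section 5 gives the examples. Section 6 collects some lemmas. The proofs are deferred to Sections 7 and 8.

## 2 The control model

The state space is $X=\mathbb R^d/\mathbb Z^d$, with $d\ge3$. Functions on $X$ are identified with periodic functions on $\mathbb R^d$, and paths are lifted to $\mathbb R^d$. The action set $A$ is a subset of $\{0,1,2,\dots\}$ containing $0$. The generator is
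$$L^av(x)=\Delta v(x)+b(x,a)\cdot\nabla v(x).$$
We fix a discount factor $\alpha>0$ and impose the following throughout.

**Assumption M.**

(a) The drift $b:X\times A\to\mathbb R^d$ is Borel, $b(\cdot,0)=0$, and $g(x):=\sup_a|b(x,a)|$ is finite for each $x$.

(b) The reward rate $r:X\times A\to\mathbb R$ is Borel and bounded. We write $\|r\|:=\sup|r|$.

**Strategies.** A *$g$-path* is a law on the canonical space of continuous paths under which
$$x(t)=x(0)+\int_0^t\beta(u)\,du+\sqrt2\,w(t).$$
Here $x(0)$ is deterministic, $w$ is a Brownian motion, and $\beta$ is progressively measurable with
$$|\beta(t)|\le g(x(t)),\qquad \int_0^t|\beta(u)|^2du<\infty\quad\text{a.s. for every }t.\tag{1}$$
The second requirement is what we call *finite energy*.

A Borel map $\varphi:[0,\infty)\times X\to A$ is an admissible strategy, written $\varphi\in\Phi$, if from every initial time $s$ and state $x$ there is such a law with $\beta(t)=b(x(t),\varphi(t,x(t)))$. This law is unique [8, Proposition 5.3.10], and we denote it by $P_{\varphi,s,x}$. Every strategy with bounded drift is admissible. For a bounded Borel vector field $c$, we write $P^c_x$ for the law with drift $c(x(t))$ and initial state $x$.

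**Rewards.** Let
$$V(\varphi,x):=E_{\varphi,0,x}\int_0^\infty e^{-\alpha t}r\big(x(t),\varphi(t,x(t))\big)\,dt,\qquad V^*(x):=\sup_{\varphi\in\Phi}V(\varphi,x).$$
The optimality equation is
$$\alpha V^*(x)=\sup_{a\in A}\{r(x,a)+L^aV^*(x)\}.\tag{2}$$

**Stability conditions.** Let $\tau_N$ be the exit time from a neighborhood $N$ of $x$. Doshi's condition is
$$\lim_{\delta\downarrow0}\ \sup_{\varphi\in\Phi}P_{\varphi,s,x}\{\tau_N<s+\delta\}=0\quad\text{for all }s,x,N.\tag{D}$$
Assumption E(d) of [14] is
$$\sup_{\varphi\in\Phi}E_{\varphi,0,x}\,e^{-\alpha\tau_N}<1\quad\text{for all }x,N.\tag{E}$$
By [14, Lemma 6.8], (D) implies the finite horizon condition B(d) of that paper, which in turn implies (E).

Theorem 4.5 in [14] derives (2) from (E) and two further hypotheses. The first is a Lyapunov condition, Assumption A, which holds here with Lyapunov function $1$. The second, Assumption E(a)–(c), asks that $V^*$ belong to the domain of the generators, that both sides of (2) be continuous in $x$, and that the expression in braces be continuous in $a$.

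**Remark 2.1** Finite energy is a restriction in our positive results: we claim nothing about solutions whose drift is merely integrable in time. The examples use only strategies with bounded drift, so they remain valid for any larger class of strategies.

## 3 The stability condition

**Theorem 3.1** *Suppose that $g\in L^{d-1}(X)$. Then, for every $R>0$,*
$$\lim_{t\downarrow0}\ \sup P\Big\{\max_{u\le t}|x(u)-x(0)|\ge R\Big\}=0,$$
*where the supremum is over all $g$-paths and all initial states. In particular, (D) and (E) hold.*

The proof rests on the following inequality of weak Harnack type. We write $B_h(y)$ for an open ball, $B_h:=B_h(0)$, and $\langle f\rangle_B$ for the average of $f$ over $B$. From now on, $q>d$ is a fixed finite exponent.

**Theorem 3.2** *There exist $\varepsilon_0,C>0$, depending only on $d$, with the following property. Let $g\ge0$ be bounded and measurable on $B_1$, with $\int_{B_1}g^{d-1}\le\varepsilon_0$. If $v\in W^{2,q}_{\rm loc}(B_1)$ is positive and $\Delta v\le g|\nabla v|$ almost everywhere, then*
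$$\exp\langle\log v\rangle_{B_{3/4}}\le C\min_{\overline B_{1/4}}v.$$

**Remark 3.3** The constants do not depend on $\sup g$, but boundedness cannot simply be omitted. Take $g=d/|x|$ on $B_\eta$ and $g=0$ elsewhere, so that $\int g^{d-1}=O(\eta)$. Let $v=|x|^2$ on $B_\eta$, continued as a radial harmonic function with matching first derivative. Then $\Delta v=g|\nabla v|$, and $v+\kappa$ violates the conclusion for small $\kappa>0$.

## 4 The optimality equation

The equation survives under a weaker integrability condition, and no regularity of $V^*$ has to be assumed.

**Theorem 4.1** *Suppose that $g\in L^2(X)$. Then $V^*\in H^1(X)$, $\Delta V^*\in L^1(X)$, and (2) holds almost everywhere.*

If, in addition, $V^*\in C^2(X)$ and the right-hand side of (2) is continuous, then (2) holds everywhere. Theorem 4.1 makes no assertion of uniqueness.

## 5 Examples

In both examples, $A=\{0,1\}$.

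**Instantaneous motion along a circle.** Let $\Gamma:=\{x_2=\dots=x_d=0\}\subset X$, and let $\rho$ be the distance to $\Gamma$. Define
$$b(x,1):=\frac{(\log\rho)^2}{\rho}\,(e_1-\nabla\rho)\quad\text{if }0<\rho<1/4,$$
and $b(x,1):=0$ otherwise.

**Theorem 5.1** *In this model, $g\in L^p(X)$ for every $p<d-1$, and (E) fails at every point of $\Gamma$.*

Thus $L^p$ bounds do not distinguish (E) from (D): both are guaranteed exactly when $p\ge d-1$. If $d\ge4$, Theorem 4.1 applies to this example. Hence stability at every state is not necessary for (2) to hold almost everywhere.

**Switching between two reversible diffusions.** Fix $0<\gamma<1$ and $1\le p<2$. Let $\mathcal U$ be the closure of $C^\infty(X)$ under the norm $\|U\|_{C^\gamma}+\|\nabla U\|_{L^p}$. For $U\in\mathcal U$, let $b(\cdot,1)$ be any finite Borel version of $\nabla U$, so that $g\in L^p(X)$.

The generator of action $1$ is $e^{-U}\operatorname{div}(e^U\nabla)$. Taken alone, it defines a Feller diffusion with two-sided Gaussian bounds [2].

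**Theorem 5.2** *There is a dense $G_\delta$ subset of $\mathcal U$ such that, for every $U$ in it and every continuous reward $r(x,a)=r(x)$,*
$$V^*\equiv\alpha^{-1}\max r.$$
*Consequently, Assumptions A and E(a)–(c) of [14] hold, while (2) fails at every $x$ with $r(x)<\max r$.*

**Remark 5.3** In this example, nearly optimal strategies are also nearly optimal on bounded time intervals, because $\max r-r\ge0$. The optimal reward on $[s,m]$ is therefore $\alpha^{-1}(1-e^{-\alpha(m-s)})\max r$. This function satisfies Assumptions B(a)–(c) of [14], and it violates the finite horizon optimality equation at the same states. So the stability hypothesis cannot be removed from [14, Theorem 3.1] either.

## 6 Preliminary results

We use three standard facts for bounded drifts:

- Itô's formula for functions in $W^{2,q}$ [9, Section 2.10].
- The maximum principles and the $W^{2,q}$ estimates in [7, Chapter 9].
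- Solvability in $W^{2,q}$, on $X$ or on a ball with zero boundary values, of $\lambda v-\Delta v=H(x,\nabla v)$. Here $\lambda>0$, $H$ is measurable, $H(\cdot,0)$ is bounded, and $H$ is uniformly Lipschitz in its second argument. This follows from the preceding estimates and Schaefer's fixed point theorem.

**Lemma 6.1** *Let $x(\cdot)$ have drift $\beta$ under $P$. Let $\theta$ be progressively measurable, with $\int_0^T|\theta|^2\le K$. There is a probability $Q$ under which $x(\cdot)$ has drift $\beta-\theta$ on $[0,T]$, and such that, for events $F$ determined by time $T$,*
$$Q(F)\le e^{K/4}P(F)^{1/2},\qquad |P(F)-Q(F)|\le\Big(E_P\int_0^T|\theta|^2\Big)^{1/2}.$$

*Proof.* Use the Girsanov density $Z=\exp(-2^{-1/2}\int_0^T\theta\cdot dw-\frac14\int_0^T|\theta|^2)$. It satisfies $E_PZ^2\le e^{K/2}$ and $-E_P\log Z=\frac14E_P\int_0^T|\theta|^2$. Now apply the Cauchy–Schwarz and Pinsker inequalities. □

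The next lemma is a known stability property of martingale problems; see [17, Section 11.3].

**Lemma 6.2** *Let $c_n$ be uniformly bounded vector fields on $X$ converging weakly to $c$. If $C$ is a compact set of initial states and $O$ is an open set of paths, then*
$$\liminf_n\ \inf_{x\in C}P^{c_n}_x(O)\ge\inf_{x\in C}P^c_x(O).$$

*Proof.* It suffices to show that $P^{c_n}_{x_n}\to P^c_x$ weakly when $x_n\to x$. For bounded $f$, put $[f]:=\|(1-\Delta)^{-1}f\|_{C^1}$. Since $W^{2,q}$ embeds compactly in $C^1$, bounded weak convergence implies convergence in this norm. Itô's formula for $(1-\Delta)^{-1}f$ gives
$$E\Big|\int_0^tf(x(u))\,du\Big|\le C'[f]\tag{3}$$
for every process with bounded drift, where $C'$ depends only on $d$, $t$ and the bound on the drift.

The laws of the pairs $(x(\cdot),\int_0^\cdot c_n(x(u))du)$ are tight. Any limit satisfies $x(t)=x+I(t)+\sqrt2w(t)$, with $I$ adapted and Lipschitz. For continuous $\tilde c$, apply (3) to $c_n-\tilde c$ and pass to the limit. Then apply it to $c-\tilde c$ under the limit law. This gives
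$$E\Big|I(t)-\int_0^tc(x(u))\,du\Big|\le2C'[c-\tilde c].$$
The right-hand side can be made arbitrarily small. Uniqueness in law completes the proof. □

Let $A_n(x):=\{a\in A:a\le n,\ |b(x,a)|\le n\}$. Let $V_n\in W^{2,q}(X)$ solve
$$\alpha V_n=\Delta V_n+H_n(x,\nabla V_n),\qquad H_n(x,\zeta):=\max_{a\in A_n(x)}\{r(x,a)+b(x,a)\cdot\zeta\}.\tag{4}$$

**Lemma 6.3** *We have $|V_n|\le\|r\|/\alpha$, and $V_n\uparrow V^*$ pointwise.*

*Proof.* A Borel maximizer $f_n$ in (4) is a stationary strategy with bounded drift. Itô's formula gives $V_n=V(f_n,\cdot)$ and $V(f_n,\cdot)\le V_{n+1}$. This proves the bound, the monotonicity, and $V_n\le V^*$.

Fix $\varphi\in\Phi$, $x$ and $T$, and write $P=P_{\varphi,0,x}$ and $a(t)=\varphi(t,x(t))$. Let $J_n:=\{t:a(t)\notin A_n(x(t))\}$. These sets decrease to the empty set. Let $\sigma_n$ be the minimum of $T$ and the first time at which $\int_0^t|\beta|^21_{J_n}$ reaches $1$.

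Apply Lemma 6.1 with $\theta=\beta1_{J_n}1_{[0,\sigma_n)}$ to obtain $Q_n$. Before $\sigma_n$, the drift under $Q_n$ is that of the action $a_n(t):=a(t)1_{\{t\notin J_n\}}$, which belongs to $A_n(x(t))$. Hence
$$V_n(x)\ge E_{Q_n}\Big[\int_0^{\sigma_n}e^{-\alpha t}r(x(t),a_n(t))\,dt+e^{-\alpha\sigma_n}V_n(x(\sigma_n))\Big].$$
By (1) and dominated convergence, $P\{\sigma_n<T\}\to0$, and $Q_n\to P$ in total variation up to time $T$. Therefore $\lim_nV_n(x)\ge V(\varphi,x)-2\|r\|e^{-\alpha T}/\alpha$. Let $T\to\infty$. □

**Lemma 6.4** *Let $v$ be positive and in $W^{2,q}_{\rm loc}(B_{4h/3}(y))$, with $\Delta v\le g|\nabla v|$. Then $u:=\log v$ satisfies*
$$\Delta u\le\tfrac12g^2-\tfrac12|\nabla u|^2.\tag{5}$$
*Moreover, with $B=B_h(y)$ and a constant $C$ depending only on $d$,*
$$\big\langle|u-\langle u\rangle_B|^2\big\rangle_B\le C\big(1+h^2\langle g^2\rangle_{B_{4h/3}(y)}\big).$$

*Proof.* We have $\Delta u\le g|\nabla u|-|\nabla u|^2$, which gives (5). Multiply (5) by $\eta^2$, where $\eta$ is a cutoff function equal to $1$ on $B$, and integrate by parts. This yields
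$$\int\eta^2|\nabla u|^2\le2\int\eta^2g^2+16\int|\nabla\eta|^2.$$
Now use Poincaré's inequality. □

Our last lemma drives both examples. Write points of $\mathbb R^d$ as $(x_1,z,x')$, with $z\in\mathbb R^j$ and $2\le j\le d-1$.

**Lemma 6.5** *Let $c$ be a bounded drift that vanishes for $|z|<\varepsilon/2$ and satisfies*
$$c(x)=h(x)\Big(e_1-\frac z{|z|}\Big),\qquad h(x)\ge\frac{(\log\varepsilon)^2}{\varepsilon},\qquad\text{for }\varepsilon/2\le|z|<\varepsilon.$$
*As $\varepsilon\to0$, the probability of the event*
$$\big\{|z(t)|<\varepsilon\text{ for all }t\le\sqrt\varepsilon,\quad x_1(\sqrt\varepsilon)-x_1(0)\ge1\big\}$$
*tends to one, uniformly in such $c$ and in initial states with $|z|\le\varepsilon/2$.*

*Proof.* Put $\ell:=\log(1/\varepsilon)$, $\lambda:=\ell^2/(8\varepsilon^2)$ and $L:=\Delta+c\cdot\nabla$. Set $h=0$ for $|z|<\varepsilon/2$, and assume $\ell^2\ge4j$. On $\{|z|<\varepsilon\}$, the function $f:=e^{\lambda|z|^2}$ satisfies
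$$Lf=2\lambda f\,\big(j+2\lambda|z|^2-h|z|\big).$$
This is nonpositive for $|z|\ge\varepsilon/2$, and at most $\lambda\ell^2e^{\ell^2/32}$ for $|z|<\varepsilon/2$. Initially $f\le e^{\ell^2/32}$, whereas $f=e^{\ell^2/8}$ when $|z|=\varepsilon$. Hence the probability of leaving the tube by time $1$ is at most $(1+\lambda\ell^2)e^{-3\ell^2/32}$, which tends to zero.

Next, let $F:=x_1+(|z|^2+\varepsilon^2)^{1/2}$. Inside the tube,
$$c\cdot\nabla F\ge0,\qquad \Delta F\ge\frac1{2\varepsilon},\qquad |\nabla F|^2\le2.$$
If the process stays in the tube until time $\sqrt\varepsilon$, Itô's formula gives
$$x_1(\sqrt\varepsilon)-x_1(0)\ge\frac1{2\sqrt\varepsilon}-\varepsilon+M,$$
where $M$ is a stochastic integral with $EM^2\le4\sqrt\varepsilon$. The result follows. □

## 7 Proof of results in Sections 3 and 4

**Proof of Theorem 3.2.** Take $\varepsilon_0:=|B_1|/64$. We will proceed in three steps.

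*(i) Choice of a point.* Let $\mu(s):=\min_{\overline B_s}v$ and $\mu_0:=\mu(1/4)$. The function $\mu$ is continuous and nonincreasing. Since $g$ is bounded, $v$ is a supersolution of a linear equation with bounded drift. By the minimum principle, $\mu(s)$ is attained on the sphere $|x|=s$.

Consider two measures on the line. The first is $-d\mu$ restricted to $(1/4,3/4)$, with mass at most $\mu_0$. The second is the image of $g^{d-1}dx$ under $x\mapsto|x|$, with mass at most $\varepsilon_0$.

For a finite measure $\nu$, the Hardy–Littlewood inequality shows that the set of $s$ for which $\nu([s-h,s+h])>64\,\nu(\mathbb R)h$ for some $h>0$ has length at most $3/32$. We can therefore choose $s\in(1/4,1/2)$ outside both exceptional sets.

Choose $y$ with $|y|=s$ and $v(y)=\mu(s)$, and put $K:=64\mu_0$. For every $0<h\le1/4$,
$$v\ge\mu(s+h)\ge v(y)-Kh\quad\text{on }B_h(y).\tag{6}$$
Also $\int_{B_h(y)}g^{d-1}\le64\varepsilon_0h=|B_1|h$. Since $d-1\ge2$, Jensen's inequality gives
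$$h^2\langle g^2\rangle_{B_h(y)}\le1\quad\text{for }0<h\le1/4.\tag{7}$$

*(ii) Iteration over scales.* For $0<h\le1/8$, define
$$Z_h:=3+\frac{v-v(y)}{Kh},\qquad u_h:=\log Z_h,\qquad\Lambda(h):=\langle u_h\rangle_{B_h(y)}.$$
By (6), $Z_h\ge1$ on $B_{2h}(y)$. Moreover, $\Delta Z_h\le g|\nabla Z_h|$. By Lemma 6.4 and (7), the variance of $u_h$ over $B_h(y)$ is at most a constant $C_1=C_1(d)$.

For $0<t\le h$, integration by parts, (5) and (7) give
$$\frac d{dt}\langle u_h\rangle_{B_t(y)}=\frac1{2t}\big\langle(t^2-|x-y|^2)\Delta u_h\big\rangle_{B_t(y)}\le\frac1{4t}.$$
Integrate from $h/2$ to $h$, and use the identity $Z_h=(Z_{h/2}+3)/2$. We obtain
$$\Lambda(h)\le\Lambda(h/2)-\log2+\tfrac14+\big\langle\log(1+3e^{-u_{h/2}})\big\rangle_{B_{h/2}(y)}.\tag{8}$$
The last term is at most $\log4$, because $u_{h/2}\ge0$. When $\Lambda:=\Lambda(h/2)$ is positive, Chebyshev's inequality also bounds it by
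$$3e^{-\Lambda/2}+\frac{4C_1\log4}{\Lambda^2}.$$
Choose $\Lambda_0=\Lambda_0(d)$ so that this expression is at most $1/4$ for $\Lambda\ge\Lambda_0$. Since $\log2-1/2>1/6$ and $\log 2+1/4<1$, inequality (8) yields
$$\Lambda(h)\le\max\{\Lambda(h/2)-1/6,\ \Lambda_0+1\}.$$
Iterating,
$$\Lambda(1/8)\le\max\{\Lambda(2^{-n}/8)-n/6,\ \Lambda_0+1\}\quad\text{for every }n.$$
As $v$ is Lipschitz near $y$, the function $\Lambda$ is bounded. Letting $n\to\infty$ gives $\Lambda(1/8)\le\Lambda_0+1$. Note that the Lipschitz constant of $v$ has disappeared from the estimate.

*(iii) Conclusion.* On $B_{1/8}(y)$, we have $v\le\mu_0+8\mu_0Z_{1/8}\le9\mu_0Z_{1/8}$. Hence
$$\langle\log v\rangle_{B_{1/8}(y)}\le\log(9\mu_0)+\Lambda_0+1.$$
Finally, $B_{1/8}(y)\subset B_{3/4}$. By Lemma 6.4 applied to $B_{3/4}$, the averages of $\log v$ over these two balls differ by at most a constant depending on $d$. □

**Proof of Theorem 3.1.** We first treat bounded drifts of small norm, and then remove both restrictions.

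*(i) A barrier.* Let $\tilde g\ge0$ be bounded on $B_1$, with $\int_{B_1}\tilde g^{d-1}\le\varepsilon_0$. Solve
$$\Delta v-\tilde g|\nabla v|=v-1\quad\text{in }B_1,\qquad v=0\quad\text{on }\partial B_1.$$
The maximum principles give $0<v\le1$ in $B_1$. Thus $\Delta v\le\tilde g|\nabla v|$, and Theorem 3.2 applies.

The function $u:=\log v$ satisfies
$$\Delta u\le\tfrac12\tilde g^2-\tfrac12|\nabla u|^2+1-\frac1v.$$
Testing with $\eta^2$, for a cutoff $\eta$ equal to $1$ on $B_{3/4}$, gives
$$\int\frac{\eta^2}v\le\int\eta^2\big(1+\tfrac12\tilde g^2\big)+2\int|\nabla\eta|^2\le C(d).$$
By Jensen's inequality, $\exp\langle\log v\rangle_{B_{3/4}}\ge1/\langle1/v\rangle_{B_{3/4}}$. Theorem 3.2 now shows that $v(0)\ge c_0$, for some $c_0=c_0(d)>0$.

Suppose that, under a law $Q$, the process starts at $0$ and has drift bounded by $\tilde g(x(\cdot))$ before a stopping time $\sigma$. Let $\tau$ be the exit time from $B_1$. Apply Itô's formula to $e^{-t}v(x(t))$ up to $\tau\wedge\sigma\wedge t$. This gives
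$$c_0\le t+Q\{\tau>t\}+Q\{\sigma<t\}.$$
By translation and scaling, if $\tilde g$ is bounded and $\int_{B_R(x)}\tilde g^{d-1}\le\varepsilon_0R$, then
$$c_0\le t/R^2+Q\{\tau>t\}+Q\{\sigma<t\},\tag{9}$$
where the process now starts at $x$, and $\tau$ is the exit time from $B_R(x)$.

*(ii) A delay with probability independent of $R$.* Fix $R\le1/2$. Choose $M\ge1$ such that
$$\int_Xg^{d-1}1_{\{g>M\}}\le\varepsilon_0R,$$
and put $t_R:=\min\{M^{-2},c_0R^2/2\}$.

Let $P$ be a $g$-path. For $n>M$, let $\sigma_n$ be the first time at which $\int_0^t|\beta|^21_{\{g(x(u))>n\}}du$ reaches $1$. Define
$$\theta(u):=\beta(u)1_{\{g(x(u))\le M\}}+\beta(u)1_{\{g(x(u))>n,\ u<\sigma_n\}}.$$
Then $\int_0^{t_R}|\theta|^2\le2$. Under the law $Q$ given by Lemma 6.1, the drift before $\sigma_n\wedge t_R$ is dominated by the bounded function $\tilde g:=g1_{\{M<g\le n\}}$. From (9) and Lemma 6.1,
$$c_0/2\le e^{1/2}\big(P\{\tau>t_R\}^{1/2}+P\{\sigma_n<t_R\}^{1/2}\big).$$
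The last probability tends to zero as $n\to\infty$, by (1). Hence
$$P\{\tau>t_R\}\ge c_1:=c_0^2/(4e).\tag{10}$$
The constant $c_1$ depends only on $d$.

*(iii) Repetition.* The regular conditional law of the future of a $g$-path, given its past at a finite stopping time, is almost surely a $g$-path [17, Section 6.1]. To move a distance $R$, the process must make $k$ successive displacements of size $R/k$. Applying (10) to each of them gives, for $R/k\le1/2$,
$$P\Big\{\max_{u\le t_{R/k}}|x(u)-x(0)|\ge R\Big\}\le(1-c_1)^k.$$
This bound is uniform over $g$-paths, and $k$ is arbitrary. □

**Proof of Theorem 4.1.** We have $|H_n(x,\zeta)|\le\|r\|+g(x)|\zeta|$. Multiplying (4) by $V_n$ gives
$$\|\nabla V_n\|_2^2\le\frac{\|r\|}\alpha\big(\|r\|+\|g\|_2\|\nabla V_n\|_2\big).$$
So the gradients are bounded in $L^2$. Subtract the equations for $V_m$ and $V_n$, and test with $V_m-V_n$. This yields
$$\|\nabla(V_m-V_n)\|_2^2\le\int|V_m-V_n|\big(2\|r\|+g|\nabla V_m|+g|\nabla V_n|\big)\le C\|(1+g)(V_m-V_n)\|_2.$$
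The right-hand side tends to zero, by Lemma 6.3 and dominated convergence. Thus $V_n\to V^*$ in $H^1$.

Now $|H_n(x,\nabla V_n)-H_n(x,\nabla V^*)|\le g|\nabla V_n-\nabla V^*|$, which tends to zero in $L^1$. Moreover, $H_n(x,\nabla V^*)$ increases to $\sup_a\{r(x,a)+b(x,a)\cdot\nabla V^*\}$, and it is dominated by the integrable function $\|r\|+g|\nabla V^*|$. Passing to the limit in (4) proves the theorem. □

## 8 Proof of results in Section 5

**Proof of Theorem 5.1.** Near $\Gamma$ we have $g=\sqrt2(\log\rho)^2/\rho$, and $\Gamma$ has codimension $d-1$. So $g\in L^p$ for $p<d-1$.

Let $f_\varepsilon$ choose action $1$ exactly when $\varepsilon/2\le\rho<\varepsilon$. Its drift is bounded and satisfies the hypotheses of Lemma 6.5, with $j=d-1$. For $x\in\Gamma$ and $N=B_{1/4}(x)$, the exit time is therefore at most $\sqrt\varepsilon$ with probability tending to one. Hence $E_{f_\varepsilon,0,x}e^{-\alpha\tau_N}\to1$. □

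For the second example, fix $i\in\{1,\dots,d\}$, $\xi\in\mathbb Q\cap[0,1]$ and $\delta>0$. Consider the open set of paths
$$O:=\{|x(t)-x(0)-\xi e_i|<\delta\text{ for some }t<\delta\}.$$
Let $\mathcal G(i,\xi,\delta)$ be the set of $U\in\mathcal U$ for which there exist a closed set $C\subset X$, with hitting time $T_C$, and a Borel set $S$ on which $\nabla U$ is bounded, such that
$$\sup_{x\in X}P^0_x\{T_C\ge\delta\}<\delta,\qquad\inf_{x\in C}P_x^{1_S\nabla U}(O)>1-\delta.\tag{11}$$
In words, Brownian motion finds $C$ quickly, and from $C$ the controller can carry out the displacement $\xi e_i$ quickly. The choice of a version of $\nabla U$ is immaterial, because processes with bounded drift spend no time in null sets.

**Lemma 8.1** *The set $\mathcal G(i,\xi,\delta)$ is open in $\mathcal U$.*

*Proof.* Let $U$ satisfy (11), with $|\nabla U|\le K$ on $S$, and let $U_n\to U$ in $\mathcal U$. Put $S_n:=S\cap\{|\nabla U_n|\le K+1\}$. The fields $1_{S_n}\nabla U_n$ are uniformly bounded and converge in measure to $1_S\nabla U$. By Lemma 6.2, (11) holds for $U_n$, with the sets $C$ and $S_n$, when $n$ is large. □

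**Lemma 8.2** *The set $\mathcal G(i,\xi,\delta)$ is dense in $\mathcal U$.*

*Proof.* We may assume that $i=1$. It suffices to approximate a smooth function $U_0$. For a large integer $k$, put
$$\varepsilon:=e^{-k},\qquad G:=2k^2/\varepsilon,\qquad\rho(x):=\operatorname{dist}\big((x_2,x_3),k^{-1}\mathbb Z^2\big),$$
and let
$$C:=\{\rho\le\varepsilon/2\},\qquad D:=\{\varepsilon/2\le\rho<\varepsilon\}.$$

*(i) Reaching $C$.* Every point of the plane lies within distance $1/k$ of the lattice $k^{-1}\mathbb Z^2$. Run the planar Brownian motion $(x_2,x_3)$ until its distance to the nearest initial lattice point is at most $\varepsilon/2$ or equal to $2/k$. This trial has mean duration at most $k^{-2}$. For $k\ge4$, it ends in $C$ with probability at least
$$\frac{\log2}{\log(4/(k\varepsilon))}\ge\frac{\log2}k.$$
Repeating the trial gives $E^0_xT_C\le1/(k\log2)$. So the first condition in (11) holds for large $k$.

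*(ii) An ideal drift.* Let
$$c:=\tfrac12\,1_D\big(G(e_1-\nabla\rho)+\nabla U_0\big).$$
Without the term $\nabla U_0$, this field satisfies the hypotheses of Lemma 6.5 around each lattice point, with $j=2$. Start from $C$. With probability tending to one, the first coordinate then advances by at least $1$ within time $\sqrt\varepsilon$, while $(x_2,x_3)$ moves by at most $2\varepsilon$. The remaining coordinates have no drift, so their displacements tend to zero as well. By continuity of the first coordinate, the path passes within $\delta$ of $x(0)+\xi e_1$ by time $\sqrt\varepsilon$.

By Lemma 6.1, restoring the term $\nabla U_0$ changes the probability of this event by at most $\|\nabla U_0\|_\infty\varepsilon^{1/4}$. Therefore, for large $k$,
$$\inf_{x\in C}P^c_x(O)>1-\delta.\tag{12}$$

*(iii) Realization by switching.* Let $\Psi(t):=\operatorname{dist}(t,\mathbb Z)$. Let $\chi$ equal $1$ on $[0,\varepsilon]$, vanish on $[2\varepsilon,\infty)$, and be affine in between. For an integer $n\ge1/\varepsilon$, define
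$$U_{k,n}(x):=\frac Gn\,\chi(\rho)\,\Psi\big(n(x_1-\rho)\big).$$
This function is periodic and Lipschitz, so it belongs to $\mathcal U$. It satisfies $|U_{k,n}|\le G/n$ and $|\nabla U_{k,n}|\le2G$, and its support has measure at most $4\pi k^2\varepsilon^2$. Hence
$$\|\nabla U_{k,n}\|_p^p\le4\pi\,4^p\,k^{2+2p}e^{-(2-p)k}.$$
This tends to zero as $k\to\infty$, because $p<2$. For fixed $k$, interpolation between the two uniform bounds gives $\|U_{k,n}\|_{C^\gamma}\to0$ as $n\to\infty$.

Let $S_n$ be the part of $D$ where $\Psi'(n(x_1-\rho))=1$. Almost everywhere,
$$1_{S_n}\nabla(U_0+U_{k,n})=1_{S_n}\big(G(e_1-\nabla\rho)+\nabla U_0\big).$$
Integrating first in $x_1$ shows that $1_{S_n}$ converges weakly to $\frac121_D$. These uniformly bounded drifts thus converge weakly to $c$. By (12) and Lemma 6.2, $U_0+U_{k,n}\in\mathcal G(1,\xi,\delta)$ for large $n$. Choosing first $k$ and then $n$ large proves the lemma. □

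**Proof of Theorem 5.2.** By Baire's theorem and Lemmas 8.1 and 8.2, the intersection of the sets $\mathcal G(i,\xi,\delta)$, over all $i$, $\xi$ and rational $\delta>0$, is a dense $G_\delta$. Let $U$ belong to it.

Fix $i$, $\xi$ and an index $l$. Given $\delta$, choose $C$ and $S$ as in (11), and take $n\ge\max\{l,1,\sup_S|\nabla U|\}$. By (4), for both $c=0$ and $c=1_S\nabla U$,
$$\Delta V_n+c\cdot\nabla V_n\le\alpha V_n-r\le2\|r\|.$$
Consequently, for every stopping time $\tau\le\delta$,
$$V_n(x)\ge E^c_xV_n(x(\tau))-2\|r\|\delta.\tag{13}$$
In the rest of the argument, $o(1)$ denotes a term that tends to zero with $\delta$, uniformly in the state and in $n$.

Let $y\in C$. Use (13) with $c=1_S\nabla U$, stopping when the process is within $\delta$ of $y+\xi e_i$, or at time $\delta$. Since $V_n\ge V_l$ and $V_l$ is uniformly continuous, (11) gives
$$V_n(y)\ge V_l(y+\xi e_i)-o(1)\quad\text{for }y\in C.$$
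For arbitrary $x$, use (13) with $c=0$ and $\tau=T_C\wedge\delta$. The point $x(\tau)$ lies in $C$ with probability at least $1-\delta$, and $E^0_x|x(\tau)-x|^2\le2d\delta$. It follows that
$$V^*(x)\ge V_n(x)\ge V_l(x+\xi e_i)-o(1).$$
Letting $\delta\to0$ and then $l\to\infty$, we obtain $V^*(x)\ge V^*(x+\xi e_i)$.

By periodicity, $V^*$ is invariant under all rational translations. By Lemma 6.3, it is lower semicontinuous. Hence it equals a constant $\kappa$.

Finally, (4) implies $\alpha V_n\ge\Delta V_n+r$. Passing to the limit in the sense of distributions gives $\alpha\kappa\ge\max r$. The reverse inequality is immediate from the definition of $V^*$.

A constant belongs to the domain of every generator, and $r(x)+L^aV^*(x)=r(x)$ is continuous and independent of $a$. So Assumptions E(a)–(c) of [14] hold, and (2) reduces to $\max r=r(x)$. □
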